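# Cache Partitioning When Content Providers Can Withhold Hits: A Tight 8/9 Worst-Case Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operator that caches encrypted content can divide its storage among Content Providers (CPs) using only their measured miss rates. This is known to approach the optimal partition without payments, provided that every CP uses its share as well as it can. However, the CPs control what is measured. Even if a CP cannot fabricate hits, it can withhold them.

We determine how much of the optimal hit rate survives. We assume independent stationary requests, private concave hit curves, and CPs that maximize their own hits without observing each other. Over long horizons, the worst-case answer is 8/9. We give a payment-free algorithm under which honesty is dominant up to a vanishing fraction of one hit, and every Bayes–Nash equilibrium asymptotically attains at least 8/9 of the optimum. Conversely, as the number of CPs and the cache size grow, no payment-free policy can guarantee more, even in its best equilibrium. If the operator has $c\in[1,2]$ times the storage of the benchmark, the tight fraction is $(1+c)^3/\big(9(1-c+c^2)\big)$.

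## I. Introduction

End-to-end encryption prevents an Internet Service Provider from knowing which objects deserve a place in its caches. Araldo, Dán and Rossi [1] proposed to delegate this decision. Each CP fills its own partition, and the operator adjusts the partition sizes from aggregate miss rates. Their Stochastic Dynamic Cache Partitioning (SDCP) algorithm converges close to the optimal partition, and it needs neither content inspection nor payments.

Delegation has a side effect. A CP can make extra storage look valuable by performing badly whenever its partition shrinks, and the operator cannot distinguish this from a different popularity distribution. As we will show, a single CP can capture almost the whole cache from SDCP in this way. *What hit rate can a content-oblivious, payment-free operator secure when CPs act in their own interest?*

Some loss is unavoidable. Consider many CPs with equal traffic and equal catalog sizes, and room for half of all objects. Half of the CPs have uniformly popular objects. Each of the others has one object that attracts half of its requests, with the rest spread evenly. The optimum gives hit ratio about $1$ to the first kind and $1/2$ to the second, for an average of $3/4$. But the second kind can imitate the first by withholding hits, so it must be offered at least the same hit ratio. The best the operator can then afford is $2/3$ for everyone, which is $8/9$ of the optimum.

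In this paper we show that, for concave hit curves and independent stationary requests, no instance is worse. Our Probe-and-Quota Cache Partitioning (PQCP) algorithm grants each CP a number of *hits*, through a rule that never rewards a lower measured curve. Over $N$ rounds, a CP that sees only its own traffic and allocation gains at most $N^{-2}$ expected hits by deviating. As $N$ grows, every equilibrium attains at least $8/9$ of the optimum. The best guarantee we know of in comparable models with far-sighted agents is $1/2$. We also find the exact worst-case value of additional storage. Both bounds are tight in the limit of many CPs and a large cache. For each fixed number of CPs, at least two, we place the best constant without extra storage between $8/9$ and $45/49$.

Sec. II discusses earlier work, and Sec. III gives the model and the algorithm. Sec. IV proves the guarantees and the matching impossibility result. Sec. V examines specific workloads, and Sec. VI concludes.

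## II. Related Work

Partitioning a cache among CPs has been treated as an optimization problem [1], [2] and through pricing [3]. Payment-free incentives have been studied for memory shared by users with overlapping files [4], [5]. There the system sees which files are accessed, and the difficulty is free riding on files cached for others. Those works block some accesses to restore truthfulness, and our quotas are a relative of that idea.

Closer to our question is mechanism design with one-sided verification [6], in which agents can understate their values but cannot overstate them. Bar-Noy et al. [7] allocate identical items to agents with concave valuations, without money, and prove that a greedy mechanism retains a tight $1/2$ of the optimum in Bayes–Nash equilibrium. Their $k$-round version retains $k/(k+1)$, but assumes that agents play each round myopically. Navascués and Budroni [8] repeatedly divide a research budget according to observed output, and their cheating-resistant policy also has a factor of $1/2$. We use whole measured curves and cap the delivered output, which gives $8/9$. Our converse shows that, in our model, additional rounds cannot overcome this constant against far-sighted agents.

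Fotakis et al. [9] characterize truthfulness by monotonicity for combinatorial auctions with verification and no money. Strategic bandit arms [10], [11] can also hide performance, but they keep the hidden reward or save effort. A withheld cache hit is lost to everyone.

Finally, several of our ingredients are classical. The monotonicity we need is akin to individual monotonicity in bargaining [12]. The imitation argument goes back to optimal taxation [13]. The example in Sec. I has the geometry of the two-player worst case for max-min fairness, whose ratio is also $8/9$ [14], although that guarantee tends to zero as the number of players grows. Separating exploration from exploitation is standard in truthful bandit mechanisms [15]. To our knowledge, the quota rule, its guarantee for any number of agents, and the storage trade-off are new.

## III. Probe-and-Quota Cache Partitioning

### A. System Model and Problem Formulation

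There are $P\ge2$ CPs. The operator has $B=cK$ slots and is compared with an optimal partition of $K$ slots, where $B,K$ are positive integers and $1\le c\le2$. The main case is $c=1$.

A *hit curve* is a continuous, nondecreasing, concave function $H:[0,B]\to[0,1]$ with $H(0)=0$. CP $p$ has a hit curve $H_p$ that is linear between consecutive integers. It gives the probability of a hit in one round when the CP stores its most popular objects. In terms of the miss intensities of [1], $H_p(\theta)=L_p(0)-L_p(\theta)$. The benchmark is
$$\mathrm{OPT}\triangleq\max\Big\{\sum_pH_p(\theta_p):\ \boldsymbol\theta\in\mathbb Z_{\ge0}^P,\ \sum_p\theta_p\le K\Big\}.$$

Time consists of $N\ge3$ rounds, each containing at most one request per CP. A round proceeds as follows.

1. The operator chooses an integer allocation $\boldsymbol\theta\ge0$ with $\sum_p\theta_p\le B$.
2. For each CP, a fresh independent uniform variable $\xi_p\in[0,1]$ is drawn. A request arrives if $\xi_p\le r_p$, where $r_p\ge H_p(B)$ is a public request probability. A hit is *possible* if $\xi_p\le H_p(\theta_p)$.
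3. CP $p$ sees $\theta_p$ and $\xi_p$. It either takes a possible hit or *withholds* it, causing a miss.

Thus a CP can produce any hit probability up to $H_p(\theta_p)$, as it could by storing less popular objects. A CP is *honest* if it never withholds. The operator sees requests and hits, but not the variables $\xi_p$. A CP observes only its own allocations and variables. As in [1], we neglect the cost of refilling a partition.

The curves are drawn once from a prior, which may be correlated or deterministic. A strategy of a CP may depend on its curve, all its observations and private randomness. Its payoff $V_p$ is its expected number of hits. A strategy profile is an *$\eta$-equilibrium* if no CP can increase $V_p$ by more than $\eta$ through a unilateral change. The case $\eta=0$ is Bayes–Nash equilibrium. The operator wants the hit rate
$$W\triangleq\frac1N\sum_pV_p$$
to be close to $\mathbb E[\mathrm{OPT}]$ in equilibrium.

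### B. The PQCP Algorithm

Define
$$s\triangleq\frac{2-c}{1+c}\in\Big[0,\frac12\Big],\qquad \rho\triangleq\frac1{1+s^3}=\frac{(1+c)^3}{9(1-c+c^2)}.$$
For $c=1$ we have $s=1/2$ and $\rho=8/9$. Since $c=(2-s)/(1+s)$,
$$1/\rho=1+s^3,\qquad c/\rho=1+(1-s)^3. \tag{1}$$
In particular, $\rho\le1\le c$ and $\rho<c$. Let
$$\psi(v)\triangleq\max\Big\{1-v,\ \frac{\rho-cv}{1-v}\Big\}\quad\text{for }0\le v<1,\qquad \psi(v)\triangleq0\quad\text{for }v\ge1 .$$

The algorithm uses an internal price $\nu\ge0$ per slot, which nobody pays. The *target* and the *demand* of a hit curve $H$ are
$$U(H,\nu)\triangleq\max_{0\le t\le B}H(t)\,\psi\Big(\frac{\nu t}{H(t)}\Big),\qquad X(H,\nu)\triangleq\min\{x:H(x)\ge U(H,\nu)\}, \tag{2}$$
where the maximand is zero if $H(t)=0$. Each point of the curve thus supports a claim to a discounted hit rate. The CP receives its best claim and just enough storage to realize it.

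**Definition 1.** Given hit curves $H_1,\dots,H_P$, the *quota rule* takes the smallest $\nu\ge0$ with $\sum_pX(H_p,\nu)\le B$. It returns $u_p=U(H_p,\nu)$ and $x_p=X(H_p,\nu)$.

To estimate the curves, fix $\epsilon\in(0,1]$. Let $\mathcal T$ consist of the terms not exceeding $B$ of the sequence $t_1=1$, $t_{j+1}=\lceil(1+\epsilon)t_j\rceil$. Put
$$J\triangleq|\mathcal T|,\qquad n\triangleq\lceil2\epsilon^{-2}\ln N\rceil,\qquad N_0\triangleq PJn,\qquad N_1\triangleq N-N_0 .$$
Then $J\le\min\{B,1+\log_{1+\epsilon}B\}$. Whenever PQCP is used, we assume the horizon is long enough that $N_1\ge n$. This implies $N_1\epsilon\ge1$ and $N\ge\max\{P,2J+1,3/\epsilon\}$.

> **Algorithm 1: PQCP**
>
> *Probing phase ($N_0$ rounds).*
> 1. For each CP $p$ and each $t\in\mathcal T$, in a fixed order, allocate $t$ slots to $p$ and none to the others for $n$ rounds. Record its hit frequency $y_p(t)$.
> 2. Let $\hat H_p$ be the smallest nonnegative, nondecreasing, concave function on $[0,B]$ with $\hat H_p(t)\ge y_p(t)$ for all $t\in\mathcal T$.
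> 3. Apply the quota rule to $\hat H_1,\dots,\hat H_P$. Set $Q_p=\lfloor N_1(u_p-3\epsilon)_+\rfloor$ and $S_p=x_1+\dots+x_p$, with $S_0=0$.
>
> *Serving phase ($N_1$ rounds).*
>
> 4. In round $j=0,\dots,N_1-1$, allocate
> $$\theta_p^{(j)}=\lfloor S_p+j/N_1\rfloor-\lfloor S_{p-1}+j/N_1\rfloor$$
> slots to CP $p$ if it has had fewer than $Q_p$ hits in this phase. Otherwise allocate it none.

We make three remarks. First, PQCP is deterministic, uses only hit counts, and does not know the prior. Second, line 4 is a deterministic sweep of systematic sampling [16], so each partition is resized at most three times after serving begins. Third, the quota matters because a CP that shows a lower curve may receive *more* storage. The quota prevents it from turning that storage into more hits.

## IV. Analysis of PQCP

After some preliminaries, we establish consistency, the incentive to be honest, and efficiency in equilibrium. We then show that the remaining gap cannot be avoided.

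### A. Preliminaries

**Lemma 2.** *For every hit curve $H$, the functions $U(H,\nu)$ and $X(H,\nu)$ are continuous and nonincreasing in $\nu$. Moreover, $H(X)=U$, and $X\le1/\nu$ for $\nu>0$. If a hit curve $H'$ satisfies $H'\le H$, then $U(H',\nu)\le U(H,\nu)$.*

*Proof.* The function $(\rho-cv)/(1-v)=c-(c-\rho)/(1-v)$ decreases from $\rho$ to $-\infty$ on $[0,1)$. Hence $\psi$ is continuous and nonincreasing, with values in $[0,1]$. It follows that $h\psi(z/h)$ is jointly continuous, at most $h$, nondecreasing in $h$ and nonincreasing in $z$. This gives the claims about $U$.

A hit curve is strictly increasing until it reaches its maximum. Therefore $X$ is a continuous increasing function of $U$, and $H(X)=U$. If $U>0$, a maximizer $t$ in (2) satisfies $X\le t$ and $\nu t<H(t)\le1$. If $U=0$, then $X=0$. ∎

The cubes in (1) enter through the following inequality.

**Lemma 3.** *For $\pi,m\in(0,1)$,*
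$$\frac{s^3}{\pi m}+\frac{(1-s)^3}{(1-\pi)(1-m)}\ge1 .$$

*Proof.* Call the left side $A$. Hölder's inequality with three factors gives
$$s+(1-s)\le A^{1/3}\big(\pi+(1-\pi)\big)^{1/3}\big(m+(1-m)\big)^{1/3}.\qquad∎$$

We also use Hoeffding's inequality [17]: a sum of $\ell$ independent $\{0,1\}$ variables deviates from its mean by more than $\ell\epsilon$, in a given direction, with probability at most $e^{-2\ell\epsilon^2}$. For $\ell\ge n$ this is at most $N^{-4}$.

### B. Consistency

Each $\hat H_p$ is a hit curve, because it is concave, nondecreasing and bounded above by $\min\{t,1\}$.

**Lemma 4.** *The following hold.*

*(a) The quota rule is well defined, and $\sum_px_p=B$ if $\nu>0$.*

*(b) The allocations in line 4 are feasible.*

*(c) $\sum_jH_p(\theta_p^{(j)})\ge N_1H_p(x_p)-1$.*

*Proof.* By Lemma 2, total demand is continuous in $\nu$ and tends to zero, which gives (a). For (b), the allocations are nonnegative and $\sum_p\theta_p^{(j)}=\lfloor S_P+j/N_1\rfloor\le B$.

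For (c), the identity $\sum_{j=0}^{N_1-1}\lfloor z+j/N_1\rfloor=\lfloor N_1z\rfloor$ gives $\sum_j\theta_p^{(j)}\ge N_1x_p-1$. Each $\theta_p^{(j)}$ is $\lfloor x_p\rfloor$ or $\lceil x_p\rceil$. Between these points, $H_p$ is affine with slope in $[0,1]$. ∎

Let $\mathcal A_p$ be the event that, for every $t\in\mathcal T$, the frequency of *possible* hits while CP $p$ is probed at size $t$ is within $\epsilon$ of $H_p(t)$. This event does not depend on any strategy, and it fails with probability at most $2JN^{-4}$.

**Lemma 5.** *Suppose CP $p$ is honest. On $\mathcal A_p$, we have $\hat H_p\le H_p+\epsilon$ everywhere and $\hat H_p\ge H_p-2\epsilon$ at the integers. Whatever the other CPs do, the expected number of serving hits of $p$ is at least $\mathbb E[Q_p]-N^{-2}$.*

*Proof.* On $\mathcal A_p$, the function $H_p+\epsilon$ meets the conditions in line 2, which gives the upper bound. For an integer $\theta\ge1$, let $t$ be the largest element of $\mathcal T$ not exceeding $\theta$. Then $\theta<(1+\epsilon)t$, and concavity gives
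$$H_p(\theta)\le(1+\epsilon)H_p(t)\le y_p(t)+2\epsilon\le\hat H_p(\theta)+2\epsilon .$$

Now condition on the curves and on a probing phase in $\mathcal A_p$. Since $H_p(x_p)\ge u_p-\epsilon$, Lemma 4(c) shows that the number of serving rounds with $\xi_p\le H_p(\theta_p^{(j)})$ has mean at least $N_1(u_p-2\epsilon)$. It is smaller than $Q_p$ with probability at most $N^{-4}$. Overall, the quota is left unfilled with probability at most $(2J+1)N^{-4}\le N^{-3}$. Finally, $Q_p\le N$. ∎

### C. Incentives

The target is monotone in the curve at a fixed price. It remains so when we account for the CP's influence on the price.

**Lemma 6.** *In the quota rule, replacing $H_p$ by a hit curve $H'_p\le H_p$ cannot increase $u_p$.*

*Proof.* Use primes for the outcome after the replacement. If $\nu'\ge\nu$, Lemma 2 gives $u'_p\le u_p$. If $\nu'<\nu$, then $\nu>0$, and Lemmas 2 and 4(a) give
$$x_p=B-\sum_{q\ne p}X(H_q,\nu)\ \ge\ B-\sum_{q\ne p}X(H_q,\nu')\ \ge\ x'_p .$$
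Hence $u_p=H_p(x_p)\ge H'_p(x'_p)=u'_p$. ∎

**Theorem 7.** *Under PQCP, fix any prior and any strategies of the CPs other than $p$. Let $V_p^{\rm hon}$ be the payoff of honesty. If a strategy of $p$ withholds a random number $D_p$ of hits during probing, its payoff satisfies*
$$V_p\le V_p^{\rm hon}-\mathbb E[D_p]+N^{-2}.$$
*In particular, the honest profile is an $N^{-2}$-equilibrium.*

*Proof.* Run the given strategy and the honest one with the same curves and randomness. The probing schedule is fixed, so the other CPs observe and do the same things during probing in both runs.

The given strategy obtains exactly $D_p$ fewer probing hits. Each of its frequencies $y_p(t)$ is at most the honest one, and therefore so is $\hat H_p$. By Lemma 6, its quota is at most the honest quota $Q_p^{\rm hon}$. It thus obtains at most $\mathbb E[Q_p^{\rm hon}]$ serving hits in expectation. By Lemma 5, honesty obtains at least $\mathbb E[Q_p^{\rm hon}]-N^{-2}$. ∎

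### D. Efficiency

The next lemma is the main step. It compares the target of a CP, net of the price of its storage, with any other allocation.

**Lemma 8.** *Let $H$ be a hit curve, $\nu\ge0$, $u=U(H,\nu)$ and $x=X(H,\nu)$. For every $y\in[0,B]$,*
$$u-\nu x\ \ge\ \rho H(y)-c\nu y. \tag{3}$$

*Proof.* If $\nu=0$, then $u=H(B)$ and (3) holds. Otherwise rescale the storage axis so that $\nu=1$.

*Case 1: $y\ge x$.* Put $h=H(y)\ge u$. If $h=0$, then $u=x=0$ and we are done. Otherwise put $v=y/h$. Concavity gives $u=H(x)\ge hx/y$, so
$$u-x\ge u(1-v).$$
If $v<1$, then $u\ge h\psi(v)$ implies $u(1-v)\ge h(\rho-cv)$. If $v\ge1$, then $u(1-v)\ge h(1-v)\ge h(\rho-cv)$. Both yield (3).

*Case 2: $y<x$.* Now $H(y)<u$. Let $a$ be the intercept and $\mu>0$ the slope of the line through $(y,H(y))$ and $(x,u)$. If $\mu\ge1$, then $u-x\ge H(y)-y$, which implies (3). So assume $\mu<1$. Then
$$\rho H(y)-cy=\rho a-(c-\rho\mu)y\le\rho a,$$
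and it suffices to prove $u-x\ge\rho a$.

Let $t$ attain the maximum in (2), and put $h=H(t)$ and $v=t/h$. Since $h\ge u>0$, we have $t\ge x>0$. Since $\psi(v)>0$, we have $v<1$. To the right of $x$, the curve lies on or below the line, so
$$h\le a+\mu t. \tag{4}$$
Consequently $h(1-v)=h-t<a<u=h\psi(v)$. The second term in the definition of $\psi(v)$ is therefore the larger one, and
$$q\triangleq\frac uh=\frac{\rho-cv}{1-v}. \tag{5}$$

Put $m=1-a/h$. From $a<u\le h$ and (4) we get $0<m\le\mu v<v<1$. Since $x=(u-a)/\mu\le(u-a)v/m$,
$$\frac{u-x-\rho a}{h}\ \ge\ f\triangleq q-(q-1+m)\frac vm-\rho(1-m).$$
Substituting (5) gives
$$m(1-v)f=(1-m)(1-v)(v-\rho m)-(\rho-cv)(v-m).$$
Dividing by $\rho$ and using (1), we obtain
$$\frac{m(1-v)f}{\rho}=s^3v(1-m)(1-v)+(1-s)^3v(v-m)-m(1-v)(v-m).$$
Finally, let
$$\pi=\frac{v-m}{v(1-m)},\qquad\text{so that}\qquad 1-\pi=\frac{m(1-v)}{v(1-m)} .$$
Both numbers are positive. Dividing the preceding identity by $m(1-v)(v-m)$ yields
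$$\frac{f}{\rho(v-m)}=\frac{s^3}{\pi m}+\frac{(1-s)^3}{(1-\pi)(1-m)}-1,$$
which is nonnegative by Lemma 3. ∎

**Corollary 9.** *For any hit curves, the quota rule satisfies $\sum_pu_p\ge\rho\sum_pH_p(y_p)$ for every $\mathbf y\ge0$ with $\sum_py_p\le K$.*

*Proof.* Sum (3) over the CPs. By Lemma 4(a), $\nu\sum_px_p=\nu cK\ge c\nu\sum_py_p$. ∎

By Theorem 7, each hit withheld during probing is a net loss, up to $N^{-2}$ in total. This carries the guarantee over to every equilibrium.

**Theorem 10.** *For any prior, every $\eta$-equilibrium of PQCP satisfies*
$$W\ \ge\ \rho\,\mathbb E[\mathrm{OPT}]-P\Big(7\epsilon+\frac{N_0}{N}+2P\eta\Big).$$
*In particular, fix $P$ and $B$ and take $\epsilon=N^{-1/3}$. Then the honest profile and every Bayes–Nash equilibrium have $W\ge\rho\,\mathbb E[\mathrm{OPT}]-O(N^{-1/3}\log N)$.*

*Proof.* In an $\eta$-equilibrium $V_p\ge V_p^{\rm hon}-\eta$, so Theorem 7 gives $\mathbb E[D_p]\le\eta+N^{-2}$. Let $\mathcal E$ be the event that nobody withholds during probing, and let $\mathcal A=\bigcap_p\mathcal A_p$. Since each $D_p$ is a nonnegative integer,
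$$1-\Pr(\mathcal E\cap\mathcal A)\le P(\eta+N^{-2}+N^{-3})\le P\eta+2/N. \tag{6}$$

Let $Q_p^\circ$ be the quotas when all CPs are honest, with the same curves and randomness. If $p$ alone switches to honesty, its quota on $\mathcal E$ is $Q_p^\circ$. Lemma 5 therefore gives
$$V_p\ge\mathbb E[\mathbf 1_{\mathcal E\cap\mathcal A}\,Q_p^\circ]-N^{-2}-\eta. \tag{7}$$

On $\mathcal A$, apply Corollary 9 to the honest estimates, taking for $\mathbf y$ an optimal integer partition for the true curves. By Lemma 5, the targets sum to at least $\rho(\mathrm{OPT}-2P\epsilon)$. Using $N_1\epsilon\ge1$ and $\mathrm{OPT}\le P$,
$$\sum_pQ_p^\circ\ge N_1(\rho\,\mathrm{OPT}-6P\epsilon)\ge N(\rho\,\mathrm{OPT}-6P\epsilon)-PN_0 .$$
The last expression never exceeds $NP$. Summing (7) and applying (6) thus gives
$$W\ge\rho\,\mathbb E[\mathrm{OPT}]-P\Big(6\epsilon+\frac{N_0}N+P\eta+\frac3N+\frac\eta N\Big).$$
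The bound follows from $3/N\le\epsilon$ and $\eta/N\le P\eta$. The last claim follows from $J\le B$. ∎

### E. Optimality Gap

We now consider an arbitrary payment-free policy. It may be adaptive and randomized, know the prior, and exchange messages with the CPs.

**Theorem 11.** *Let $1\le c<2$ and $K\ge P$. There is a prior with independent, identically distributed curves such that*
$$\mathbb E[\mathrm{OPT}]\ge P\Big(1-s+s^2-\frac1{4\sqrt P}-\frac PK\Big),$$
*while every $\eta$-equilibrium of every policy, over any horizon $N$, has*
$$W\le P\Big(\frac1{1+s}+\frac\eta N\Big).$$
*Hence $W/\mathbb E[\mathrm{OPT}]\le\rho+o(1)$ as $P\to\infty$, $K/P\to\infty$ and $\eta/N\to0$.*

*Proof.* Let $M=\lceil K/(sP)\rceil$ and $r_p=1$ for all $p$. Define
$$F(t)=\min\{t/M,1\},\qquad G(t)=(1-s)\min\{t,1\}+sF(t).$$
Each CP independently has curve $F$ with probability $s$, and $G$ otherwise. Note that $G\ge F$.

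Let $Z$ be the number of CPs with curve $F$. Give one slot to each CP with curve $G$, and use the remainder for the others. Since $(K-P)/M\ge sP-P^2/K$,
$$\mathrm{OPT}\ge(1-s)(P-Z)+\min\{Z,sP\}-P^2/K .$$
Moreover, $\mathbb E\min\{Z,sP\}=sP-\frac12\mathbb E|Z-sP|\ge sP-\sqrt P/4$. This proves the first claim.

For the second, fix a CP. Let $u_F,u_G$ be its expected hits per round, conditional on its curve. Let $z_F,z_G$ be its corresponding mean allocations divided by $M$. The bounds $F(t)\le t/M$ and $G(t)\le1-s+st/M$ give
$$z_F\ge u_F,\qquad z_G\ge u_G-\frac{1-s}s(1-u_G). \tag{8}$$

When its curve is $G$, the CP can withhold every hit with $\xi_p>F(\theta_p)$ and otherwise follow its strategy for $F$, including any messages. By independence of the curves, the resulting play has the same law as when its curve is $F$. The equilibrium condition therefore implies
$$(1-s)(u_F-u_G)\le\eta/N. \tag{9}$$

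Put $\bar u=su_F+(1-s)u_G$ and $\bar z=sz_F+(1-s)z_G$. Since $1-u_G=1-\bar u+s(u_F-u_G)$, inequalities (8) and (9) give
$$\bar z\ge\bar u-\frac{(1-s)^2}{s}(1-\bar u)-\frac\eta N .$$
Average this over the CPs. The average of $\bar u$ is $W/P$, and that of $\bar z$ is at most $cK/(PM)\le cs$. Multiplying by $s$ and rearranging,
$$(1-s+s^2)\frac WP\le cs^2+(1-s)^2+\frac{s\eta}N=\frac{1-s+s^2}{1+s}+\frac{s\eta}N .$$
The second claim follows because $s\le1-s+s^2$. The limit follows from $(1+s)(1-s+s^2)=1/\rho$. ∎

Theorems 10 and 11 identify $\rho$ as the best long-horizon guarantee that holds for all $P$ and $K$. At $c=2$, the value $\rho=1$ is also tight, since all catalogs might fit into $K$ slots. For $c=1$, most of the loss is already present with two CPs.

**Proposition 12.** *Let $c=1$ and $P\ge2$. There is a prior with independent curves for which $\mathbb E[\mathrm{OPT}]\ge49/45-1/K$, while every $\eta$-equilibrium of every policy has $W\le1+\eta/(2N)$.*

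*Proof.* Take $r_p=1$. CP 1 has curve $F(t)=t/K$ with probability $5/9$, and otherwise $G(t)=\frac35\min\{t,1\}+\frac25t/K$. CP 2 has curve $\frac35t/K$, and all other curves are zero. In the two cases OPT is at least $1$ and $6/5-1/K$, which gives the first claim.

Let $u_F,u_G$ be the conditional hit rates of CP 1. Its mean shares of the cache are at least $u_F$ and $\frac52(u_G-\frac35)$. The conditional total hit rates are therefore at most $\frac35+\frac25u_F$ and $\frac32-\frac12u_G$. Averaging gives $W\le1+\frac29(u_F-u_G)$. As in (9), imitation gives $\frac49(u_F-u_G)\le\eta/N$. ∎

## V. Performance Evaluation

This section is analytical. We consider manipulation of SDCP, Zipf popularity, and additional storage.

### A. Manipulating SDCP

For two CPs, SDCP [1] maintains virtual allocations with $\theta_1+\theta_2=K-1$. In iteration $k$, CP $p$ spends one half of the time with $\lfloor\theta_p\rfloor$ slots and the other half with $\lfloor\theta_p\rfloor+1$, in random order. Let $d_p$ be its miss frequency at the smaller size minus that at the larger size. SDCP adds $a_k(d_1-d_2)/2$ to $\theta_1$ and projects onto $[0,K-1]$. We consider deterministic positive steps with $\sum a_k=\infty$ and $\sum a_k^2<\infty$.

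**Proposition 13.** *For $K\ge7$ there is a two-CP instance with $\mathrm{OPT}\ge1$ and the following property. Under SDCP with CP 2 honest, CP 1 has long-run hit rate at most $5/K$ if it is honest. By withholding it obtains at least $(K-2)K^{-3/2}$, and the total hit rate is then at most $K^{-1/2}+5/K$.*

*Proof.* Take $r_p=1$, $H_1(t)=\frac4K\min\{t,1\}+tK^{-3/2}$ and $H_2(t)=t/K$.

Suppose that, for some $\theta^*\in[0,K-1]$ and $\gamma>0$, every iteration satisfies
$$(\theta_1-\theta^*)\,\mathbb E[d_1-d_2\mid\text{past}]\le-\gamma|\theta_1-\theta^*|. \tag{10}$$
Writing $e_k=|\theta_1-\theta^*|$ at iteration $k$, we get $\mathbb E[e_{k+1}^2\mid\text{past}]\le e_k^2-\gamma a_ke_k+a_k^2$. Thus
$$e_k^2+\gamma\sum_{i<k}a_ie_i+\sum_{i\ge k}a_i^2$$
is a nonnegative supermartingale and converges almost surely. It follows that $\sum a_ke_k<\infty$ and that $e_k$ converges, so $e_k\to0$.

If CP 1 is honest, the mean of $d_1-d_2$ is a positive constant for $\theta_1<1$ and a negative constant otherwise. So (10) holds with $\theta^*=1$. Eventually CP 1 holds at most two slots, and $H_1(2)\le5/K$.

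Now let CP 1 lower its hit probability by $2/K$ in the first half of each iteration. In the second half, it is honest if its partition has just grown, and lowers the probability by $4/K$ if it has just shrunk. With zero slots it has no hits to withhold. In either order $\mathbb E[d_1\mid\text{past}]\ge2/K$, including when the smaller size is zero, because $H_1(1)\ge4/K$. Since $d_2$ has mean $1/K$, (10) holds with $\theta^*=K-1$. Eventually CP 1 holds at least $K-2$ slots and CP 2 at most one, which gives the remaining bounds. ∎

### B. Zipf Popularity

Let $c=1$ and measure storage as a fraction of the cache. We use the fluid approximation $H_p(t)=w_pt^{1-\alpha}$ of Zipf popularity, with $w_p\in(0,1]$ and a common exponent $\alpha\in(0,1)$. Let $v_\alpha$ maximize $v^{(1-\alpha)/\alpha}\psi(v)$, and put $\kappa_\alpha=\psi(v_\alpha)^{1/(1-\alpha)}$.

**Proposition 14.** *If the optimal fractional partition for these curves gives no CP a share above $\kappa_\alpha$, the quota rule returns exactly that partition.*

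*Proof.* With $v=\nu t^\alpha/w_p$, the maximand in (2) is $w_p^{1/\alpha}(v/\nu)^{(1-\alpha)/\alpha}\psi(v)$. It is maximized at $t_p=(w_pv_\alpha/\nu)^{1/\alpha}$ whenever $t_p\le1$, and the demand is then $\kappa_\alpha t_p$.

Equalizing marginal hit rates shows that the optimal shares are also proportional to $w_p^{1/\alpha}$. Choose $\nu$ so that they equal $\kappa_\alpha t_p$. The hypothesis ensures $t_p\le1$, so the demands at this price are the optimal shares. Any smaller feasible price gives the same demands, by monotonicity. ∎

For the exponent $\alpha=0.8$ used in [1], we have $v_\alpha=(21-\sqrt{153})/18$ and $\kappa_\alpha>0.3$. The rule therefore loses nothing if no optimal share exceeds 30%.

The four-CP scenario of [1], with traffic shares 13%, 75%, 2% and 10%, falls outside this condition. With equal catalog sizes in the fluid model, solving (2) gives about 97.6% of the optimum, against about 87% for an equal split.

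### C. Sensitivity to the Cache Size

The worst-case loss falls quickly as storage is added.

| Extra storage | 0% | 10% | 25% | 50% | 100% |
|---|---|---|---|---|---|
| Tight guarantee $\rho$ | $8/9$ | $343/370$ | $27/28$ | $125/126$ | $1$ |

## VI. Conclusion

Letting CPs manage encrypted partitions also lets them shape the operator's measurements. With concave hit curves and independent stationary requests, the long-run worst-case cost of this freedom is exactly one ninth of the optimal hit rate. Fixed probing followed by hit quotas attains this bound without payments.

The exact constant for a fixed number of CPs remains open between $8/9$ and $45/49$. Our analysis also leaves open changing popularity, collusion, and CPs that can inject requests of their own.
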